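\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Zeq}{\mathcal{Z}_{\mathrm{eq}}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\FN}{C^{\mathrm{FN}}}
\newcommand{\FP}{C^{\mathrm{FP}}}

\title{Sharp Boundary Complexity of Harmonic Classifiers\\
via Forest Entropy and Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
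\maketitle

\begin{abstract}
This paper asks how often the cost-sensitive harmonic classifier on an
$n$-vertex Gaussian-RBF graph changes its predictions as the bandwidth runs
over all positive values. Wang, Miao, Hu, and Liu bounded the number of
discontinuities of its utility by $2n\,n!\,n^n$. When the logarithm of the cost
ratio has a density with essential supremum $M$, we show that the largest
expected count is $(2M+o(1))\,n\log n$ for one prediction and
$(2M+o(1))\,n^2\log n$ for the utility. When the two costs are equal, no
polynomial bound holds: one prediction can change $n^{\Omega(\log n)}$ times.
The equal-cost problem is equivalent, up to a polynomial change of size, to
counting sign changes of algebraic branching programs with exponential labels.
An upper bound of $2^{n^{o(1)}}$ for it would separate the permanent from the
determinant. We also determine the worst-case interval-hitting constant of the
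model. For dissimilarities in $[0,D]$, inverse bandwidths in $[0,B]$, and cost
density ratio $A$, it has order $AD\sqrt{\min\{1+BD,\log n\}}$.
\end{abstract}

\section{Introduction}

\subsection{Problem setting and questions}

The harmonic classifier of Zhu, Ghahramani, and Lafferty \cite{zhu} extends
binary labels from a few vertices of a weighted graph to a score $s_v\in[0,1]$
at every other vertex. With Gaussian-RBF weights $e^{-\gamma d(x,x')}$, the
score is a function of the inverse bandwidth $\gamma$. Thresholding it makes
the utility of the classifier a step function of $\gamma$, and tuning the
bandwidth means optimizing a sum of such step functions \cite{bs}.

Wang, Miao, Hu, and Liu \cite{wang} study a version in which the graph is
arbitrary and only the threshold is random. Two error costs $(\FN,\FP)$ are
drawn from a density at most $\kappa$ on $[0,R]^2$, and $v$ receives label one
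when
\begin{equation}\label{eq:rule}
 \FN s_v(\gamma)\ge \FP\bigl(1-s_v(\gamma)\bigr).
\end{equation}
Their analysis has a local and a global part. Suppose there are at most $n$
vertices, at least $\ell$ of them labeled, with $d\le D$ and $\gamma\le B$, and
put $A=(2R)^2\kappa$. They prove
\begin{equation}\label{eq:prior}
 \Prob\bigl(\text{equality in \eqref{eq:rule} for some }\gamma\in I\bigr)
 \le\frac{A(n-1)De^{BD}}{\ell}\,|I|,
 \qquad K\le 2n\,n!\,n^n,
\end{equation}
where $I$ is an interval and $K$ is the number of discontinuities of the
utility.

The first estimate uses the random costs, through the incidence speed of the
curve $(s_v,1-s_v)$. The second ignores them and counts terms in a determinant.
Yet the expected number of roots is the \emph{length} of the same curve in a
metric set by the costs, so it might be far smaller. This suggests the
following question.

\begin{center}
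\begin{minipage}{0.85\textwidth}
\centering\itshape
How many times can a harmonic prediction change over the whole range of
bandwidths, and does a random cost ratio change the answer?
\end{minipage}
\end{center}

\subsection{Answers for random and equal costs}

For random costs the answer depends on one number, the essential supremum $M$
of the density of $\log(\FP/\FN)$. Let $Z_v$ count the changes of the
prediction at $v$ on $(0,\infty)$. Theorem~\ref{thm:exact} gives
\[
 \sup\E Z_v=(2M+o(1))\,n\log n,
 \qquad
 \sup\E K=(2M+o(1))\,n^2\log n,
\]
with suprema over all instances on at most $n$ vertices. The upper bounds have
explicit finite-$n$ forms that involve neither $B$ nor $D$. Uniform costs have
$2M=1$, and the worst law allowed in \eqref{eq:prior} has $2M=A/4$.

Equal costs give the usual threshold $1/2$, and the answer is different.
Theorem~\ref{thm:superpoly} constructs instances with $n^{\Omega(\log n)}$
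changes at one vertex. The reason is that $2s_v-1$ can reproduce the signs of
any algebraic branching program with exponential labels
(Lemma~\ref{lem:simulation}). We do not determine the exact equal-cost maximum,
which lies between $n^{\Omega(\log n)}$ and $n^n$.
Proposition~\ref{prop:barrier} shows that lowering the upper bound to
$2^{n^{o(1)}}$ would prove Valiant's permanent-versus-determinant conjecture
over $\R$.

Finally, Theorem~\ref{thm:speed} and Corollary~\ref{cor:hitting} settle the
local version of the question. The best constant in the first inequality of
\eqref{eq:prior}, taken over all labeled sets, is
\[
 \Theta\Bigl(AD\sqrt{\min\{1+BD,\ \log n\}}\Bigr).
\]

\subsection{Bandwidth-learning applications}

Section~\ref{sec:applications} gives two consequences. With random costs,
$O(\log n)$ sample instances suffice to tune $\gamma$ over $(0,\infty)$ to a
fixed accuracy. With equal costs, the loss at a designated vertex can require
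$\Omega(\log^2n)$ instances. In the online model of \cite{wang}, the expected
regret is $O(\sqrt{T\log(2+ABDT)})$ for graphs of every size.

\subsection{Related work}

\paragraph{Learning the graph.}
Balcan and Sharma \cite{bs} formulated bandwidth selection in the dispersion
framework of \cite{bdv,bdp}. They obtained a linear lower bound on the
pseudo-dimension from rapidly oscillating minimum cuts. Sharma and Jones
\cite{sj} treat sparse graphs and compute approximate intervals of constancy
for the harmonic classifier. Du, Huang, and Sharma \cite{du} prove logarithmic
pseudo-dimension bounds for other label-propagation parameters. The closest
earlier result is \eqref{eq:prior}. We know of no earlier polynomial bound on
the expected harmonic count over all bandwidths, and of no superpolynomial
harmonic example.

\paragraph{Forests and electrical networks.}
The spanning-forest formula for harmonic functions is classical
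\cite{chaiken,pt}. Guha \cite[Corollary~5]{guha} uses it to bound the effect
of relative conductance errors on hitting probabilities. That bound implies
$|s_v'|=O(nD)$, which already avoids the factor $e^{BD}$.
Theorem~\ref{thm:speed} replaces $n$ by the optimal $\sqrt{\log n}$. Its proof
starts from the adjoint-network formula \cite{dr}. A Green-function sum of the
type in Lemma~\ref{lem:green} is estimated by Chiclana
\cite[Lemma~3.3]{chiclana} in a study of hitting times.

\paragraph{Real roots and algebraic complexity.}
The equal-cost lower bound uses the parametric shortest-path construction of
Carstensen \cite{carstensen,ms,gr}. Encoding signs by a double cover of a graph
goes back at least to Gremban \cite{gremban}. The principle that real-root
bounds imply lower bounds for the permanent is due to Koiran \cite{koiran}.
Proposition~\ref{prop:barrier} applies it with a polynomial of the kind used
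for Newton polygons in \cite{kptt,hy}. Koiran's real $\tau$-conjecture has
recently been disproved \cite{disproof}, by examples with $2^k-1$ roots and
size $\exp(O(k/(\log k)^{1/4}))$. The programs needed here have unrestricted
depth, and for them shortest paths give the same number of roots at size
$\exp(O(\sqrt k))$.

\section{Setup and forest entropy}\label{sec:forest}

An \emph{instance} consists of a finite set $X=L\mathbin{\dot\cup}U$, labels
$y:X\to\{0,1\}$, and symmetric dissimilarities $d(x,x')$ for $x\ne x'$. We
assume that $U$ is nonempty and that both labels occur on $L$, since otherwise
there is nothing to count. Each pair $e$ has weight $w_e=e^{-\gamma d(e)}$. The
score $s(\gamma)$ equals $y$ on $L$ and satisfies
$\sum_{x'}w_{xx'}(s_x-s_{x'})=0$ for $x\in U$. In matrix form,
$Qs_U=W_{UL}y_L$, where $W$ is the weight matrix and $Q$ is the $U\times U$
block of the Laplacian. Logarithms are natural.

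Adding a constant to $d$ does not change the scores, and multiplying $d$ by a
positive constant rescales $\gamma$. Constructions may therefore use arbitrary
real values of $d$, which can afterwards be moved into $[0,D]$. Adding a large
enough constant also makes $d$ conditionally negative definite, and hence a
squared Euclidean distance in $\R^{|X|-1}$.

For a cost law $\mu$ on $(0,R]^2$, put
\[
 g_v=\log\frac{s_v}{1-s_v},\qquad
 \tau=\log\frac{\FP}{\FN},\qquad
 M_\mu=\sup_I\frac{\Prob(\tau\in I)}{|I|},
\]
where $I$ ranges over nondegenerate compact intervals. Thus $M_\mu$ is the
essential supremum of the density of $\tau$, and is infinite when $\tau$ has no
bounded density. Rule \eqref{eq:rule} reads
$\widehat y_v=\ind\{g_v(\gamma)\ge\tau\}$, and the utility is
\[
 u(\gamma)=1-\frac1{R|U|}\sum_{v\in U}
 \bigl[\FN y_v(1-\widehat y_v)+\FP(1-y_v)\widehat y_v\bigr].
\]
Let $Z_v(\tau)$ be the number of sign changes of $g_v-\tau$ on $(0,\infty)$,
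and let $K$ be the number of discontinuities of $u$ there. The function $g_v$
is real analytic, so it has countably many critical values. If $\tau$ has no
atoms, then almost surely every root of $g_v-\tau$ is simple, and consequently
$K\le\sum_vZ_v(\tau)$. Define
\[
 \calZ_\mu(n)=\sup\E Z_v(\tau),\qquad
 \calK_\mu(n)=\sup\E K,\qquad
 \Zeq(n)=\sup Z_v(0),
\]
with suprema over instances having $|X|\le n$ and over $v\in U$.

\subsection{The forest-entropy bound}

Let $\calF$ be the set of spanning forests of $X$ with exactly one labeled
vertex in each tree. For $b\in\{0,1\}$, let $\calF_b$ contain those in which
the labeled vertex in the tree of $v$ has label $b$. The forest formula
\cite{chaiken,pt} states that
\begin{equation}\label{eq:forest}
 s_v=\frac{\Phi_1}{\Phi_0+\Phi_1},\qquad
 \Phi_b(\gamma)=\sum_{F\in\calF_b}e^{-\gamma d(F)},\qquad
 d(F)=\sum_{e\in F}d(e).
\end{equation}
A forest is determined by the parents of its unlabeled vertices, so
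$|\calF|\le n^{|U|}$. A nonzero sum of $N$ real exponentials has fewer than $N$
real zeros, which gives $Z_v(\tau)<n^n$ for every $\tau$. Averaging over $\tau$
replaces the number of forests by its logarithm.

\begin{theorem}[Forest-entropy bound]\label{thm:entropy}
If $M_\mu<\infty$, then every instance with $|X|\le n$ and every $v\in U$
satisfy
\[
 \E Z_v(\tau)\le1+2M_\mu\log|\calF|\le1+2M_\mu|U|\log n.
\]
In particular, $\E K\le n+2M_\mu n^2\log n$.
\end{theorem}

\begin{proof}
Put $h_b=\min_{F\in\calF_b}d(F)$ and
\[
 \zeta_b(\gamma)=\log\sum_{F\in\calF_b}e^{-\gamma(d(F)-h_b)}.
\]
On $[0,\infty)$, each $\zeta_b$ is nonincreasing with values in
$[0,\log|\calF|]$. By \eqref{eq:forest},
\[
 g_v'=(h_0-h_1)+\zeta_1'-\zeta_0'.
\]
Suppose $h_0\ge h_1$. Then $g_v'\ge\zeta_1'$, so the negative part of $g_v'$
has integral at most $\log|\calF|$. By the one-dimensional area formula,
\[
 \int_\R\#\{\gamma>0:g_v(\gamma)=t,\ g_v'(\gamma)<0\}\,dt
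 =\int_0^\infty(g_v')_-\,d\gamma\le\log|\calF|.
\]
The expected number of downward crossings of $\tau$ is thus at most
$M_\mu\log|\calF|$. Upward and downward crossings alternate, so the total is at
most one more than twice the number of downward crossings. If $h_0<h_1$, use
$g_v'\le-\zeta_0'$ and count upward crossings.
\end{proof}

\subsection{Sharpness of the constant}

A \emph{state} is a pair of disjoint sets of edges of the complete graph on
$X$, called deleted and contracted. Performing these operations produces a
multigraph with unit weights, whose vertices are classes of points of $X$. The
state is \emph{admissible} if no class contains two points of $L$ and every
class is connected to a class that meets $L$. The harmonic extension on the
multigraph is then unique, and we view it as a function on $X$.

\begin{lemma}[Realizing a chain of minors]\label{lem:minor}
Consider finitely many admissible states whose deleted sets and contracted sets
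both increase. Let $s^{(1)},s^{(2)},\ldots$ be their harmonic extensions. For
every $\eta>0$, there are dissimilarities and parameters
$0<\gamma_1<\gamma_2<\cdots$ such that
$\lVert s(\gamma_j)-s^{(j)}\rVert_\infty<\eta$ for all $j$.
\end{lemma}

\begin{theorem}[Exact expected boundary complexity]\label{thm:exact}
For every cost law under which $\tau$ has no atoms,
\[
 \lim_{n\to\infty}\frac{\calZ_\mu(n)}{n\log n}
 =\lim_{n\to\infty}\frac{\calK_\mu(n)}{n^2\log n}
 =2M_\mu\in(0,\infty].
\]
The lower bounds hold with two labeled vertices and squared Euclidean
dissimilarities.
\end{theorem}

\paragraph{Proof sketch.}
Suppose a hub has $p$ parallel edges to each label. Thinning the two bundles in
turn moves its log-odds across an interval of length $h$ about $2h^{-1}\log p$
times. When the bundles run out, contracting one more vertex into the hub
supplies two new ones. Almost every vertex can serve once, with $p$ of order
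$n$. Most vertices still waiting for their turn are kept nearly disconnected
from the labels, so their scores follow that of the hub.
Lemma~\ref{lem:minor} turns this schedule into one RBF family. The details are
in Appendix~\ref{app:random}.

\begin{corollary}[Bounded joint density]\label{cor:joint}
If the costs have density at most $\kappa$ on $[0,R]^2$, then
\[
 \calK_\mu(n)\le n+\frac A4\,n^2\log n,\qquad A=(2R)^2\kappa.
\]
For every feasible $\kappa$, some such law has
$\calK_\mu(n)\sim\frac A4n^2\log n$. Uniform costs give
$\calZ_\mu(n)\sim n\log n$ and $\calK_\mu(n)\sim n^2\log n$.
\end{corollary}

\begin{proof}
Write $(\FN,\FP)=t(1-\theta,\theta)$. The Jacobian is $t$, and
$t\le R/\max\{\theta,1-\theta\}$. Hence the density of $\theta$ is at most
\begin{equation}\label{eq:theta}
 \frac{A}{8\max\{\theta,1-\theta\}^2}\in\Bigl[\frac A8,\frac A2\Bigr].
\end{equation}
Equivalently, the density of $\tau$ is at most $\frac A8e^{-|\tau|}$. Equality
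near a prescribed value of $\theta$ holds for the law with density $\kappa$ on
a thin cone and constant density on the rest of the square. The uniform law has
$A=4$ and gives equality everywhere. Apply Theorems~\ref{thm:entropy}
and~\ref{thm:exact}.
\end{proof}

In \cite{wang}, the incidence speed of $(s_v,1-s_v)$ for the square is computed
to be $|s_v'|/(4\max\{s_v,1-s_v\}^2)$. By \eqref{eq:theta}, its integral is half
the expected count for uniform costs. The longest harmonic curve in that metric
therefore has length $(\frac12+o(1))n\log n$.

\section{Equal costs and branching programs}\label{sec:equal}

An \emph{exponential branching program} is a simple directed graph with layers
$V_0=\{o\},V_1,\ldots,V_k=\{z\}$, where $k\ge1$. Each edge $e$ goes from one
layer to the next and has a label $c_ee^{-a_e\gamma}$ with $a_e,c_e\in\R$. The
program computes
\[
 P(\gamma)=\sum_{\pi:\,o\to z}\ \prod_{e\in\pi}c_ee^{-a_e\gamma},
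\]
where the sum is over directed paths. Let $S(m)$ be the largest number of sign
changes on $(0,\infty)$ for a program with at most $m$ vertices.

A program has arbitrary real coefficients, whereas an RBF weight is positive
and has coefficient one. At threshold $1/2$, this restriction can be overcome
by doubling the number of vertices.

\begin{lemma}[Sign simulation]\label{lem:simulation}
Let $P$ be computed by a program with $m$ vertices, and let
$\Gamma\subset(0,\infty)$ be a finite set on which $P\ne0$. There is an
instance with $2m$ vertices, two of them labeled, and a vertex $v$ such that
$2s_v-1$ and $P$ have the same sign on $\Gamma$. The labels on $U$ can be
chosen so that the equal-cost utility jumps at every sign change of $2s_v-1$.
\end{lemma}

\paragraph{Proof sketch.}
Take two copies of the program and give their sinks opposite labels. The
function $2s-1$ is odd under exchange of the copies, so its equations involve
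differences of weights. The difference
$e^{-(a-\varepsilon c)\gamma}-e^{-a\gamma}$ is
$\varepsilon\gamma\,ce^{-a\gamma}$ to first order, which restores the
coefficient $c$. The lowest-order term in $\varepsilon$ at the source is a sum
over directed paths. Appendix~\ref{app:equal} proves this and the other results
of the section.

\begin{theorem}[Branching-program characterization]\label{thm:equivalence}
There is a universal integer $C$ such that, for $n\ge4$,
\[
 S(\lfloor n/2\rfloor)\le\Zeq(n)\le S(n^C).
\]
\end{theorem}

Each $\gamma>0$ defines a binary classifier $\ind\{s_v(\gamma)\ge1/2\}$ on
instances with at most $n$ vertices and a designated vertex $v$. Let $\VC(n)$
be the VC dimension of this one-parameter class.

\begin{theorem}[Superpolynomial boundary complexity]\label{thm:superpoly}
There is a universal $c>0$ such that, for all large $n$,
\[
 \Zeq(n)\ge n^{c\log n},\qquad \VC(n)\ge c\log^2n.
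\]
The equal-cost utility can likewise have $n^{c\log n}$ discontinuities.
\end{theorem}

\paragraph{Proof sketch.}
Start from a graph with $m^{\Omega(\log m)}$ parametric shortest paths.
Exponentiate the edge costs so that each of these paths dominates somewhere,
and give the edges independent random signs. Consecutive dominant paths then
have opposite signs with probability $1/2$.

\begin{proposition}[A barrier to upper bounds]\label{prop:barrier}
Suppose the $m\times m$ permanent is the determinant of a matrix of order
$m^{O(1)}$ whose entries are variables or real constants. Then there is $c>0$
such that $\Zeq(n)\ge2^{n^c}$ and $\VC(n)\ge n^c$ for all large $n$. Hence
either of the bounds $\Zeq(n)\le2^{n^{o(1)}}$ and $\VC(n)\le n^{o(1)}$ would
exclude such a representation.
\end{proposition}

\section{Score speed and local root hitting}\label{sec:local}

The preceding lower bounds use very large values of $\gamma D$. On a bounded
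range, the expected count is also limited by the speed of the score.

\begin{theorem}[Sharp score speed]\label{thm:speed}
If $|X|\le n$ and $d$ takes values in $[0,D]$, then for all $v\in U$ and
$\gamma\ge0$,
\[
 |s_v'(\gamma)|\le\frac D4\sqrt{\min\{2+\gamma D,\ 7+4\log n\}}.
\]
Conversely, for all $n\ge3$ and $B,D>0$, some such instance has a vertex $v$
and a parameter $\gamma\in[0,B]$ with
$|s_v'(\gamma)|\ge cD\sqrt{\min\{1+BD,\log n\}}$. Here $c>0$ is universal.
\end{theorem}

\paragraph{Proof sketch.}
The derivative pairs the increments of $s$ with the unit current from $v$ to
$L$. Cauchy--Schwarz bounds it by $D$ times the square root of the logarithmic
range of the Green function, up to constants, and that range is
$O(1+\gamma D)$. For large $\gamma D$, a second test function allows
$\gamma d(e)$ to be replaced by a quantity that is $O(\log n)$ on all edges
that matter. The lower bound uses a layered random walk in which half of the
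edges are replaced by bundles of parallel paths. See Appendix~\ref{app:speed}.

\begin{corollary}[Sharp interval-hitting constant]\label{cor:hitting}
Let the instance be as in Theorem~\ref{thm:speed}, and let the costs have
density at most $\kappa$ on $[0,R]^2$. Every interval $I\subseteq[0,B]$
satisfies
\[
 \Prob(\exists\gamma\in I:g_v(\gamma)=\tau)\le C_*|I|,\qquad
 C_*=\frac{AD}8\sqrt{\min\{2+BD,\ 7+4\log n\}}.
\]
For all $n\ge3$, $B,D>0$, and $A\ge4$, the constant $C_*$ is optimal up to a
universal factor.
\end{corollary}

\begin{proof}
The event is $\theta\in s_v(I)$, and $\theta$ has density at most $A/2$ by
\eqref{eq:theta}. For the lower bound, take the instance and the parameter
$\gamma$ from Theorem~\ref{thm:speed}. Choose a cost law attaining
\eqref{eq:theta} near $s_v(\gamma)$, and shrink $I$ to $\gamma$.
\end{proof}

\section{Bandwidth-learning applications}\label{sec:applications}

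\subsection{Uniform convergence over all bandwidths}

\begin{corollary}[Random costs]\label{cor:uniform}
Draw $T$ independent instances from any distribution on instances with at most
$n$ vertices. Give them independent costs with law $\mu$, where $M_\mu<\infty$.
Any $[0,1]$-valued utility that depends on $\gamma$ only through the
predictions satisfies
\[
 \E\sup_{\gamma>0}\Bigl|\frac1T\sum_{t=1}^Tu_t(\gamma)-\E u_1(\gamma)\Bigr|
 \le\sqrt{\frac{8\log\bigl(2+4T(n+2M_\mu n^2\log n)\bigr)}T}.
\]
\end{corollary}

\begin{proof}
Let $N$ be the total number of roots over all sampled instances and vertices.
The vector $(u_t(\gamma))_{t\le T}$ takes at most $2N+1$ values.
Symmetrization and Massart's finite-class lemma \cite[Chapter~26]{ssbd} bound
the left side by $\E\sqrt{8\log(4N+2)/T}$. Apply Jensen's inequality and
Theorem~\ref{thm:entropy}.
\end{proof}

For fixed $\mu$, accuracy, and confidence, $O(\log n)$ instances therefore
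suffice. For equal costs and the zero-one loss at a designated vertex,
Theorem~\ref{thm:superpoly} and the VC lower bound \cite[Chapter~6]{ssbd} show
that $\Omega(\log^2n)$ instances are needed in the worst case.

\subsection{Regret independent of the graph size}

In the online model of \cite{wang}, the instances are fixed in advance and have
$d\in[0,D]$. The cost pairs are independent, with densities at most $\kappa$.
The learner chooses $\gamma_t\in[0,B]$ and then observes $u_t$.

\begin{corollary}[Online tuning]\label{cor:regret}
Put $J=\lceil BC_*\sqrt T\rceil+1$. Exponential weights on $J$ equally spaced
parameters has expected regret at most
\[
 \sqrt T+\sqrt{2T\log J}=O\bigl(\sqrt{T\log(2+ABDT)}\bigr)
\]
against the best fixed $\gamma\in[0,B]$.
\end{corollary}

\begin{proof}
Split $[0,B]$ into $J$ equal closed cells, and use their left endpoints as
experts. Let $\xi_{t,I}\in[0,1]$ be the fraction of unlabeled vertices in round
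$t$ that have a root in cell $I$. It bounds the oscillation of $u_t$ on $I$,
and $\E\xi_{t,I}\le T^{-1/2}$ by Corollary~\ref{cor:hitting}. Independence
across rounds and Hoeffding's lemma give
\[
 \E\max_I\sum_t\xi_{t,I}\le\sqrt T+\sqrt{\tfrac12T\log J}.
\]
The regret against the best expert is at most $\sqrt{\frac12T\log J}$
\cite[Theorem~2.2]{cbl}.
\end{proof}

The grid argument is standard, and it is what moves the hitting constant inside
a logarithm. Corollary~\ref{cor:hitting} then removes $n$ and $e^{BD}$ from
that logarithm.

\section{Conclusion}

Under a random cost ratio, the expected number of changes of a harmonic
prediction is governed by the logarithm of the number of spanning forests. The
resulting bound has the correct leading constant for every bounded density of
$\tau$. Under equal costs, cancellation lets the classifier simulate branching
programs, and the count becomes superpolynomial. The exact equal-cost order
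remains open. The extremal instances here are high-dimensional, so the sharp
counts for point sets in a fixed dimension also remain open.

\begin{thebibliography}{99}\small

\bibitem{bdp} M.-F. Balcan, T. Dick, and W. Pegden.
Semi-bandit optimization in the dispersed setting. In \emph{UAI}, 2020.

\bibitem{bdv} M.-F. Balcan, T. Dick, and E. Vitercik.
Dispersion for data-driven algorithm design, online learning, and private
optimization. In \emph{FOCS}, 2018.

\bibitem{bs} M.-F. Balcan and D. Sharma.
Data driven semi-supervised learning. In \emph{NeurIPS}, 2021.
arXiv:2103.10547.

\bibitem{carstensen} P. J. Carstensen.
\emph{The Complexity of Some Problems in Parametric Linear and Combinatorial
Programming}. PhD thesis, University of Michigan, 1983.

\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{chaiken} S. Chaiken.
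A combinatorial proof of the all minors matrix tree theorem.
\emph{SIAM J. Algebraic Discrete Methods}, 3:319--329, 1982.

\bibitem{chiclana} R. Chiclana.
Nonconcentration of hitting times for random walks on graphs.
arXiv:2605.17513, 2026.

\bibitem{dr} S. W. Director and R. A. Rohrer.
The generalized adjoint network and network sensitivities.
\emph{IEEE Trans. Circuit Theory}, 16:318--323, 1969.

\bibitem{disproof}
\emph{A disproof of the $\tau$-conjecture for Newton polygons}.
Preprint, arXiv:2612.49731.

\bibitem{du} A. Y. Du, E. Huang, and D. Sharma.
Tuning algorithmic and architectural hyperparameters in graph-based
semi-supervised learning with provable guarantees. arXiv:2502.12937, 2025.

\bibitem{gr} K. Gajjar and J. Radhakrishnan.
Parametric shortest paths in planar graphs. In \emph{FOCS}, 2019.
arXiv:1811.05115.

\bibitem{gremban} K. D. Gremban.
\emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant
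Linear Systems}. PhD thesis, Carnegie Mellon University, 1996.

\bibitem{guha} S. Guha.
Random cut forests, games and diffusion over approximately nested anisotropic
local geometry. arXiv:2611.19548, 2026.

\bibitem{hy} P. Hrube\v{s} and A. Yehudayoff.
Shadows of Newton polytopes. In \emph{CCC}, 2021.

\bibitem{koiran} P. Koiran.
Shallow circuits with high-powered inputs.
In \emph{Innovations in Computer Science}, 2011.

\bibitem{kptt} P. Koiran, N. Portier, S. Tavenas, and S. Thomass\'e.
A $\tau$-conjecture for Newton polygons.
\emph{Found. Comput. Math.}, 15:185--197, 2015.

\bibitem{mv} M. Mahajan and V. Vinay.
Determinant: combinatorics, algorithms, and complexity.
\emph{Chicago J. Theoret. Comput. Sci.}, 1997.

\bibitem{ms} K. Mulmuley and P. Shah.
A lower bound for the shortest path problem.
\emph{J. Comput. System Sci.}, 63:253--267, 2001.

\bibitem{pt} J. Pitman and W. Tang.
Tree formulas, mean first passage times and Kemeny's constant of a Markov
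chain. \emph{Bernoulli}, 24:1942--1972, 2018.

\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David.
\emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{sj} D. Sharma and M. Jones.
Efficiently learning the graph for semi-supervised learning.
In \emph{UAI}, 2023. arXiv:2306.07098.

\bibitem{valiant} L. G. Valiant.
Completeness classes in algebra. In \emph{STOC}, 1979.

\bibitem{wang} Z. Wang, Y. Miao, Y. Hu, and H. Liu.
Sharp root anti-concentration via projective incidence and ordered root laws.
arXiv:2608.01670, 2026.

\bibitem{zhu} X. Zhu, Z. Ghahramani, and J. Lafferty.
Semi-supervised learning using Gaussian fields and harmonic functions.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of the exact expected count}\label{app:random}

\subsection{Chains of minors}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Let $0<\varepsilon<1$. Put $d(e)=\varepsilon^{2i}$ if $e$ is first deleted in
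state $i$, put $d(e)=-\varepsilon^{2i}$ if it is first contracted in state $i$,
and put $d(e)=0$ otherwise. Set $\gamma_j=\varepsilon^{-2j-1}$. Fix $j$ and let
$\varepsilon\downarrow0$. At $\gamma_j$, the weights tend to $0$ on the edges
deleted in state $j$, to $\infty$ on those contracted in state $j$, and to $1$
on all others.

The vector $s(\gamma_j)\in[0,1]^X$ minimizes
$\sum_{\{x,x'\}}w_{xx'}(f_x-f_{x'})^2$ among extensions $f$ of $y_L$. The
competitor $s^{(j)}$ is constant across contracted edges, so the minimum stays
bounded. Every limit point of $s(\gamma_j)$ is therefore constant on each
class, and it has the right value on classes that meet $L$.

Now sum the harmonic equations over a class that does not meet $L$. The terms
from edges inside the class cancel. Each remaining weight tends to $0$ or $1$,
so every limit point is harmonic on the multigraph. By uniqueness it equals
$s^{(j)}$. Since there are finitely many states, one small $\varepsilon$ works
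for all $j$.
\end{proof}

\subsection{The extremal instances}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bounds follow from Theorem~\ref{thm:entropy}. For the lower bounds,
fix an interval $I=[\alpha,\alpha+h]$, a number $\delta>0$, and an integer
$k\ge3$. Implied constants may depend on these choices but not on $n$. Put
\[
 p=\lfloor n/k^2\rfloor,\qquad
 m=\lfloor(n-3)/k\rfloor-2p,\qquad
 \lambda=h+4\delta.
\]
Then $km=(1-2/k+o(1))n$.

\paragraph{The initial state.}
There are two labeled vertices $z_0,z_1$ with labels $0,1$, a hub $v$, and $k$
groups. Group $i$ has $m$ \emph{workers} $x_{i,1},\ldots,x_{i,m}$ and two
\emph{reservoirs} $R_{i,0},R_{i,1}$ of $p$ vertices each. This uses at most $n$
vertices. Contract a spanning tree of each reservoir. Among the other edges,
keep only
\begin{itemize}
\item all edges between a worker and the two reservoirs of its group;
\item one edge from each $R_{i,b}$ to $z_b$;
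\item the edges $vx_{i,t}$ and the path edges $x_{i,t}x_{i,t+1}$.
\end{itemize}
Each worker now has $p$ parallel edges to each of its reservoirs.

\paragraph{The schedule.}
For $j\ge0$, define
\[
 N_0(j)=\bigl\lfloor pe^{-|\alpha|-\lambda\lceil j/2\rceil}\bigr\rfloor,
 \qquad
 N_1(j)=\bigl\lfloor
 pe^{-|\alpha|+\alpha-2\delta-\lambda\lfloor j/2\rfloor}\bigr\rfloor.
\]
Both sequences are nonincreasing and at most $p$. Before rounding,
$\log(N_1/N_0)$ equals $\alpha-2\delta$ for even $j$ and $\alpha+h+2\delta$ for
odd $j$. Let $p_0$ be a constant chosen below, and let $J$ be the last index at
which both sequences are at least $p_0$. Then
\begin{equation}\label{eq:J}
 J=\frac2\lambda\log n-O(1).
\end{equation}

Process the groups in order. To begin group $i$, contract the edge from
$R_{i,b}$ to $z_b$ for both $b$, and delete $vx_{i,t}$ for all $t\ge2$. Then run
one \emph{phase} for each $t=1,\ldots,m$. The phase first contracts $x_{i,t}$
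into the class of the hub, using $vx_{i,1}$ when $t=1$ and $x_{i,t-1}x_{i,t}$
otherwise. The hub class now has at least $p$ edges to each labeled class. For
$j=0,\ldots,J$, delete edges of these two bundles until $N_b(j)$ edges to the
class of $z_b$ remain, and record the state. The recorded states are admissible
and increasing.

\paragraph{Scores in a recorded state.}
Let $s$ be the score of the hub while group $i$ is processed. Workers of
earlier groups belong to the hub class and have score $s$.

In a later group, the harmonic equations are solved by giving all workers one
value $a$ and giving reservoir $b$ the value $(mpa+b)/(mp+1)$, where
\[
 a-s+\frac{p}{mp+1}(2a-1)=0.
\]
By uniqueness, these are the scores. The number $a$ lies between $s$ and $1/2$,
so $|a-s|\le1/m$. The $m$ edges from the hub to this group therefore contribute
at most $1$ in absolute value to the harmonic equation of the hub class.

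There are at most $k-1$ later groups. Besides the edges to them and the two
bundles, at most one edge leaves the hub class, namely the path edge to the
next worker. Hence
\[
 \bigl|(N_0(j)+N_1(j))s-N_1(j)\bigr|\le k.
\]
The hub and all $(k-1)m$ workers outside group $i$ thus have scores within
$k/(2p_0)+1/m$ of $N_1(j)/(N_0(j)+N_1(j))$. Choose $p_0$ large in terms of
$I,\delta,k$. For large $n$, the log-odds of all these vertices are then below
$\alpha-\delta$ for even $j$ and above $\alpha+h+\delta$ for odd $j$.

By Lemma~\ref{lem:minor}, there is an instance whose log-odds lie strictly
below and strictly above $I$ in the same pattern, along an increasing sequence
of parameters. Different phases occupy disjoint parameter intervals, and there
are $km$ phases. Whenever $\tau\in I$,
\begin{equation}\label{eq:counts}
 Z_v(\tau)\ge kmJ,\qquad\sum_{x\in U}Z_x(\tau)\ge k(k-1)m^2J.
\end{equation}

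\paragraph{Separating the roots.}
At $\gamma=0$, all unlabeled scores equal $1/2$, and
$Q=|X|\,\mathrm{Id}-\ind\ind^\top$. Differentiating the harmonic equations
gives $(Qs_U'(0))_x=\frac12\omega_x$, where $\omega_x=d(x,z_0)-d(x,z_1)$.
Consequently,
\[
 s_x'(0)-s_{x'}'(0)=\frac{\omega_x-\omega_{x'}}{2|X|}
 \qquad(x,x'\in U).
\]
Perturb $d$ so that the numbers $\omega_x$ are distinct. A small enough
perturbation preserves the finitely many strict inequalities behind
\eqref{eq:counts}.

The analytic functions $g_x$ are now distinct, so any two agree at only
countably many parameters. Since $\tau$ has no atoms, almost surely no two
vertices have a common root. Each sign change then alters exactly one
prediction. Both costs are positive, so the utility jumps there. Thus
$K=\sum_xZ_x(\tau)$ almost surely.

By \eqref{eq:J} and \eqref{eq:counts}, both lower limits in the theorem are at
least
\[
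 \Bigl(1-\frac1k\Bigr)\Bigl(1-\frac2k\Bigr)^2\,
 \frac{2\,\Prob(\tau\in I)}{h+4\delta}.
\]
Let $k\to\infty$ and $\delta\downarrow0$, and take the supremum over $I$.
Adding a large constant to $d$ makes the instances squared Euclidean.
\end{proof}

\section{Proofs for equal costs}\label{app:equal}

\subsection{Simulation and its converse}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Replace each program vertex $x$ by two vertices $x^+,x^-$. Let $L=\{z^+,z^-\}$,
with labels $1$ and $0$, and put $v=o^+$. Take $H,\varepsilon>0$. For each
program edge $e=xx'$, set
\[
 d(x^\pm,x'^{\pm})=a_e-\varepsilon c_e,\qquad d(x^\pm,x'^{\mp})=a_e.
\]
Set $d(x^+,x^-)=-H$ for all $x$, and set $d=0$ on all other pairs.

Exchanging the copies preserves the weights and exchanges the labels. Hence
$f_x:=2s_{x^+}-1=-(2s_{x^-}-1)$, and $f_z=1$. Write $w^\pm_{xx'}$ for the
weight between $x^+$ and $x'^{\pm}$. For $x\ne z$, the harmonic equation at
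$x^+$ is
\begin{equation}\label{eq:odd}
 f_x=\sum_{x'\ne x}\frac{w^+_{xx'}-w^-_{xx'}}{q_x}\,f_{x'},\qquad
 q_x=2e^{H\gamma}+\sum_{x'\ne x}(w^+_{xx'}+w^-_{xx'}).
\end{equation}
Fix $H$ and $\gamma>0$. The numerator vanishes unless $x$ and $x'$ are joined
by a program edge $e$, in either direction. In that case it equals
$\varepsilon\gamma c_ee^{-a_e\gamma}+O(\varepsilon^2)$. Since $|f|\le1$, it
follows that $f_x=O(\varepsilon)$ for $x\ne z$.

Apply \eqref{eq:odd} $k$ times, starting from $o$. This is allowed because no
shorter walk reaches $z$. Walks of length $k$ that do not end at $z$ contribute
$O(\varepsilon^{k+1})$. Those that end at $z$ are exactly the directed paths.
With $q_x^0$ denoting the value of $q_x$ at $\varepsilon=0$,
\[
 \lim_{\varepsilon\downarrow0}
 \Bigl(\frac{2e^{H\gamma}}{\varepsilon\gamma}\Bigr)^kf_o
 =\sum_{\pi:\,o\to z}\ \prod_{e\in\pi}c_ee^{-a_e\gamma}
  \prod_{x\in\pi,\,x\ne z}\frac{2e^{H\gamma}}{q_x^0}.
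\]
The right side tends to $P(\gamma)$ as $H\to\infty$. Choosing $H$ large and
then $\varepsilon$ small gives the required signs on $\Gamma$.

Give $o^+$ true label one, and give every other vertex of $U$ true label zero.
By \eqref{eq:forest}, each $f_x$ either vanishes identically or has finitely
many zeros. Off a finite set of parameters, each pair $x^\pm$ with $x\ne o,z$
therefore makes a constant number of errors. The pair $o^\pm$ makes no error
when $f_o>0$ and two errors when $f_o<0$. The utility thus jumps at each sign
change of $f_o$.
\end{proof}

We use the theorem of Mahajan and Vinay \cite{mv} in the following form. The
$r\times r$ determinant is the source-to-sink path sum of a layered graph with
$r^{O(1)}$ vertices, whose edge labels are matrix entries or $\pm1$. Suppose
each entry is a sum of at most $t$ terms $ce^{-a\gamma}$. Replace every edge by
parallel two-edge paths, one for each term of its label, and label the second
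edge of each path by $1$. The result is an exponential branching program with
$(rt)^{O(1)}$ vertices that computes the determinant.

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
The first inequality is Lemma~\ref{lem:simulation}. For the second, note that
$Q(2s_U-\ind)=W_{UL}(2y_L-\ind)$ and $\det Q>0$. By Cramer's rule, $2s_v-1$ has
the sign of a determinant of order $|U|$ whose entries are signed sums of at
most $n$ exponentials. Apply the preceding paragraph.
\end{proof}

\subsection{Parametric shortest paths}

\begin{proof}[Proof of Theorem~\ref{thm:superpoly}]
Carstensen's theorem \cite{carstensen,ms} (see also \cite[Theorem~1]{gr}) gives
directed acyclic graphs on $m$ vertices, with edge costs $a_e\gamma+b_e$, for
which the minimum source-to-sink cost has $J=m^{\Omega(\log m)}$ linear pieces.
Add a zero-cost loop at the sink and unroll the graph for $m$ steps. This gives
a layered graph on $O(m^2)$ vertices with the same path costs.

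Choose $\gamma_1<\cdots<\gamma_J$ in the interiors of the pieces, and translate
$\gamma$ so that they are positive. A path that is optimal at $\gamma_j$ has
the slope of the $j$th piece. Hence no path is optimal at two of these points.
After a small generic perturbation of the intercepts in the layered graph, each
$\gamma_j$ has a unique optimal path $\pi_j$, and these paths are distinct.

For signs $\xi_e\in\{\pm1\}$, label the edges by
$\xi_ee^{-\beta(a_e\gamma+b_e)}$. If $\beta$ is large, then for every choice of
signs the program has sign $\chi_j=\prod_{e\in\pi_j}\xi_e$ at $\gamma_j$. Take
the $\xi_e$ independent and uniform. The $\chi_j$ are then uniform and pairwise
independent, because the $\pi_j$ are distinct nonempty edge sets. Some choice
therefore gives at least $(J-1)/2$ sign changes. Lemma~\ref{lem:simulation}
transfers them to an instance on $O(m^2)$ vertices and to its utility. Taking
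$m$ of order $\sqrt n$ proves both counting claims.

For the VC dimension, draw $h=\lfloor\frac13\log_2J\rfloor$ independent
signings. Fix a pattern in $\{\pm1\}^h$. The number of indices $j$ at which the
$h$ programs show this pattern has mean $J2^{-h}$ and variance at most
$J2^{-h}$. By Chebyshev's inequality, it is zero with probability at most
$2^h/J$. Since $4^h<J$, some draw shows all $2^h$ patterns. Apply
Lemma~\ref{lem:simulation} to each of the $h$ programs with
$\Gamma=\{\gamma_1,\ldots,\gamma_J\}$. The resulting instances are shattered,
and $h=\Omega(\log^2n)$.
\end{proof}

\subsection{The permanent barrier}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
The polynomials
\[
 p_k(x)=\sum_{b\in\{0,1\}^k}\ \prod_{0\le i,j<k}
 \bigl(1+b_ib_j(x_{ij}-1)\bigr)
\]
form a family in $\mathsf{VNP}$. By Valiant's completeness theorem
\cite{valiant}, $p_k$ is the permanent of a matrix of order $k^{O(1)}$ whose
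entries are variables or constants. Under the hypothesis, it is also a
determinant of this form.

Fix $r\in\{0,\ldots,k-1\}$. Substitute
\[
 x_{ij}=e^{-2\cdot2^{i+j}}\quad(i\ne j),\qquad
 x_{ii}=\pm e^{-2\cdot4^i+4\cdot2^i(\gamma-1)},
\]
with the minus sign exactly when $i=r$. Writing $t=\sum_ib_i2^i$, we obtain
\[
 P_r(\gamma)=e^{2(\gamma-1)^2}
 \sum_{t=0}^{2^k-1}(-1)^{b_r(t)}e^{-2(\gamma-1-t)^2},
\]
where $b_r(t)$ is the $r$th binary digit of $t$. By the Mahajan--Vinay theorem,
$P_r$ has an exponential branching program with $k^{O(1)}$ vertices.

Since $2\sum_{j\ge1}e^{-2j^2}<1$, the sign of $P_r(t+1)$ is $(-1)^{b_r(t)}$.
Thus $P_0$ has at least $2^k-1$ sign changes, and $P_0,\ldots,P_{k-1}$ show
every sign pattern on $\{1,\ldots,2^k\}$. Lemma~\ref{lem:simulation} gives both
bounds.
\end{proof}

\section{Proof of the sharp score speed}\label{app:speed}

\subsection{Green-function identities}

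Consider any network in which each unlabeled vertex is connected to $L$, with
positive edge weights that depend smoothly on $\gamma$. Edges inside $L$ play
no role and are omitted. For an oriented edge $e=(x,x')$, write
$\nabla_ef=f_x-f_{x'}$. Put
\[
 \Delta f(x)=\sum_{x'}w_{xx'}(f_x-f_{x'}),\qquad
 \calE(f,h)=\sum_ew_e\nabla_ef\,\nabla_eh=\sum_xf_x\Delta h(x),
\]
where each edge is counted once. Let $G$ equal the column of $Q^{-1}$ indexed
by $v$ on $U$, and let $G=0$ on $L$. Every $f$ that vanishes on $L$ satisfies
\begin{equation}\label{eq:test}
 \calE(G,f)=f_v,\qquad\calE(f,s)=0.
\end{equation}
Differentiate $\Delta s=0$ on $U$, multiply by $G$, and sum. Since $s'=0$ on
$L$, the first identity in \eqref{eq:test} gives
\begin{equation}\label{eq:adjoint}
 s_v'=-\sum_ew_e'\,\nabla_eG\,\nabla_es.
\end{equation}
The function $f=s(1-s)$ vanishes on $L$ and has
$\Delta f(x)=\sum_{x'}w_{xx'}(s_x-s_{x'})^2$ on $U$. The same identity gives
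\begin{equation}\label{eq:variance}
 \sum_em_e(\nabla_es)^2=s_v(1-s_v)\le\frac14,
 \qquad m_e=w_e(G_x+G_{x'}).
\end{equation}

\subsection{The upper bound}

Return to the complete RBF graph and put $\rho=\gamma D$. By the maximum
principle, $G$ is positive on $U$ and largest at $v$. Orient each edge so that
the current $i_e=w_e\nabla_eG$ is nonnegative. Clearly $i_e\le m_e$.

\begin{lemma}[Green-function sum]\label{lem:green}
Every edge has $i_e\le1$, and $\sum_ei_e^2/m_e\le2+\rho$.
\end{lemma}

\begin{proof}
For $0\le t<G_v$, summing $\Delta G$ over $\{G>t\}$ gives
\begin{equation}\label{eq:cut}
 \sum_{e=(x,x'):\ G_{x'}\le t<G_x}i_e=1.
\end{equation}
In particular, $i_e\le1$. The edges at $v$ carry total current one, and so do
the edges that meet $L$. Since $i_e^2/m_e\le i_e$, these edges contribute at
most $2$.

Let $\overline G$ be the mean of $G$ over $X$. For $x\in U\setminus\{v\}$, the
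harmonic equation says that $G_x=\sum_{x'}w_{xx'}G_{x'}/\sum_{x'}w_{xx'}$. This
remains true if the term $x'=x$ is included with weight one. All weights lie in
$[e^{-\rho},1]$, so $e^{-\rho}\overline G\le G_x\le e^\rho\overline G$. For an
edge inside $U\setminus\{v\}$,
\[
 \frac{i_e^2}{m_e}=i_e\,\frac{G_x-G_{x'}}{G_x+G_{x'}}
 \le\frac{i_e}2\int_{G_{x'}}^{G_x}\frac{dt}t.
\]
By \eqref{eq:cut}, these terms sum to at most
$\frac12\int_{e^{-\rho}\overline G}^{e^\rho\overline G}dt/t=\rho$.
\end{proof}

By \eqref{eq:adjoint}, $s_v'=\sum_ed(e)i_e\nabla_es$. By \eqref{eq:test},
$\sum_ei_e\nabla_es=\calE(G,s)=0$, so $d(e)$ may be replaced by $d(e)-D/2$.
Cauchy--Schwarz, \eqref{eq:variance}, and Lemma~\ref{lem:green} yield
\begin{equation}\label{eq:first}
 |s_v'|\le\frac D2\Bigl(\sum_e\frac{i_e^2}{m_e}\Bigr)^{1/2}
 \Bigl(\sum_em_e(\nabla_es)^2\Bigr)^{1/2}\le\frac D4\sqrt{2+\rho}.
\end{equation}

Next take $f=G\log G-G$ in \eqref{eq:test}, with $0\log0=0$. This gives
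$\sum_eb_ei_e\nabla_es=0$, where $b_e$ is the mean of $\log t$ over
$[G_{x'},G_x]$. If this interval is a point, put $b_e=\log G_x$. We have
$\log G_x-1\le b_e\le\log G_x$ and $G_x\le G_x+G_{x'}\le2G_x$. Therefore
$|\log w_e+b_e|\le|\log m_e|+2$. Since $\gamma d(e)=-\log w_e$,
\[
 \gamma|s_v'|=\Bigl|\sum_e(\log w_e+b_e)\,i_e\nabla_es\Bigr|
 \le\frac12\Bigl(\sum_e\frac{i_e^2}{m_e}(|\log m_e|+2)^2\Bigr)^{1/2}.
\]

Put $\Lambda=1+\log n$. Edges with $|\log m_e|\le2\log n$ contribute at most
$4\Lambda^2(2+\rho)$ to the last sum. For the other edges, use
$i_e^2/m_e\le\min\{m_e,1/m_e\}=e^{-|\log m_e|}$. The function $e^{-t}(t+2)^2$
decreases on $[0,\infty)$, so each of them contributes at most
$4\Lambda^2/n^2$. There are at most $n^2/2$ edges. Hence, for $\rho>0$,
\begin{equation}\label{eq:second}
 |s_v'|\le D\Lambda\,\frac{\sqrt{\rho+5/2}}\rho.
\end{equation}
The right side decreases in $\rho$. Use \eqref{eq:first} for $\rho\le4\Lambda$
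and \eqref{eq:second} for $\rho\ge4\Lambda$. In both cases
$|s_v'|\le\frac D4\sqrt{7+4\log n}$. Together with \eqref{eq:first}, this is
the upper bound of Theorem~\ref{thm:speed}.

\subsection{The lower bound}

\paragraph{A layered network.}
Fix an integer $k\ge1$ and put $m=4k^2$. The vertices are the integer pairs
$(j,t)$ with $|j|\le k$ and $0\le t\le m$. Those with $j=-k$ have label zero,
those with $j=k$ have label one, and $v=(0,0)$. Join $(j,t)$ to $(j+1,t+1)$ by
a \emph{rising} edge and to $(j-1,t+1)$ by a \emph{falling} edge, whenever
these vertices exist. Both edges have weight $3^t$.

Until the weighted random walk from $v$ reaches $L$, its coordinates move as
independent chains. The first is a simple random walk, so $s(j,t)=(j+k)/(2k)$.
Its exit time $\sigma$ has $\E\sigma=k^2$ and
$\E\sigma^2=(5k^4-2k^2)/3\le2k^4$. The second chain has drift at least $1/2$
below level $m$, so its position after $i\le m$ steps has mean at least $i/2$.
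Its position $t_\sigma$ at the exit time therefore satisfies
\begin{equation}\label{eq:depth}
 \E t_\sigma\ge\frac12\E[\sigma\ind\{\sigma\le m\}]
 \ge\frac12\Bigl(k^2-\frac{\E\sigma^2}m\Bigr)\ge\frac{k^2}4.
\end{equation}

Orient all edges toward larger $t$, and let $I_e=w_e\nabla_eG$ be the signed
current. The expected number of visits to $x\in U$ is $G_x\sum_{x'}w_{xx'}$, so
$I_e$ is the expected net number of traversals of $e$. Hence
$\sum_eI_e=\E t_\sigma$. Moreover, $\nabla_es$ equals $-1/(2k)$ on rising edges
and $1/(2k)$ on falling edges. The identity $\calE(G,s)=0$ then shows that the
currents of the rising edges sum to $\frac12\E t_\sigma$.

\paragraph{Parallel paths.}
Put $p=2\lceil e^{k^2}\rceil$. Replace each rising edge of weight $w$ by $p$
internally disjoint two-edge paths, with weight $2w/p$ on every new edge. Raise
all weights to the power $\gamma$. Eliminating the midpoints replaces each
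bundle by a single edge of weight $(p/2)^{1-\gamma}w^\gamma$. At $\gamma=1$,
this is the layered network above.

In \eqref{eq:adjoint}, the factors $w^\gamma=3^{\gamma t}$ contribute zero in
total, because changing the base $3$ leaves $s$ unchanged. The factors
$(p/2)^{1-\gamma}$ and \eqref{eq:depth} give
\[
 |s_v'(1)|=\log(p/2)\,\frac{\E t_\sigma}{4k}\ge\frac{k^3}{16}.
\]

\paragraph{Completing the graph.}
Choose $P=e^{O(k^2)}\ge2$ such that the subdivided network has at most $P$
vertices and, at $\gamma=1$, all its weights lie in $[1/P,P]$. Give every
missing pair the weight $\eta^\gamma$, where $0<\eta\le1/P$. All estimates in
this paragraph are at $\gamma=1$.

Each unlabeled vertex is joined to $L$ by at most $P$ edges of weight at least
$1/P$. If $f$ vanishes on $L$, Cauchy--Schwarz along these paths gives
$\lVert f\rVert_2^2\le P^3\calE(f,f)$. Thus $\lVert Q^{-1}\rVert_2\le P^3$ both
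before and after the completion. Write $b=W_{UL}y_L$. The norms of $Q,Q',b,b'$
are $P^{O(1)}$, and the completion changes each of these four objects by at
most $P^{O(1)}\sqrt\eta$ in norm. By the formula
$s_U'=Q^{-1}(b'-Q'Q^{-1}b)$ and the resolvent identity, it changes $s_v'(1)$ by
at most $P^{O(1)}\sqrt\eta$. Taking $\eta=P^{-C}$ for a large universal $C$
makes this change at most $1/32$.

Let $d(e)=\log(P/w_e)$, with $w_e$ the weight at $\gamma=1$. For a universal
$C_0$, we have obtained an RBF instance with
\[
 |X|\le e^{C_0k^2},\qquad 0\le d\le C_0k^2,\qquad|s_v'(1)|\ge k^3/32.
\]

\paragraph{Rescaling.}
Suppose $\min\{BD,\log n\}\ge C_0$. Take the largest $k$ with
$C_0k^2\le\min\{BD,\log n\}$, and multiply $d$ by $D/(C_0k^2)$. The instance
has at most $n$ vertices and $d\in[0,D]$. At $\gamma=C_0k^2/D\le B$, its speed
is at least $Dk/(32C_0)$, which has the required order.

If instead $\min\{BD,\log n\}<C_0$, use three vertices with $d(v,z_0)=D$ and
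all other dissimilarities zero. Then $s_v=1/(1+e^{-\gamma D})$ and
$s_v'(0)=D/4$. This completes the proof of Theorem~\ref{thm:speed}.\qed

\end{document}
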